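# Conformal Independent Component Analysis on Open Rectangles: Counterexamples and Uniqueness Results

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-dimensional nonlinear independent component analysis when the mixing function is conformal on the open rectangle carrying the sources, with no condition on its boundary values. The source densities are assumed bounded above and away from zero on that rectangle. It is shown that uniqueness can fail even if the support is known and the mixing preserves zero. Among rectangles centered at the origin, uniqueness under these conditions holds for the square and for no other shape. Suitable rectangles admit arbitrarily many solutions. Next, it is shown that the uniform distribution is the only exceptional one. Unless two solutions agree piecewise up to order, scale and shift, all their sources are uniform, and the density of the mixture is the square root of the modulus of a rational function.

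**Keywords:** independent component analysis, blind source separation, identifiability, conformal mapping, elliptic functions.

## 1 Introduction

In independent component analysis (ICA), one observes a random vector

$$X=f(s) \tag{1}$$

and tries to recover the sources $s$, knowing that their components are independent. For invertible linear $f$, this is possible when at most one source is Gaussian (Comon, 1994). For unrestricted $f$, it is impossible (Hyvärinen and Pajunen, 1999).

Hyvärinen and Pajunen proposed three assumptions to restore uniqueness: the dimension is two, $f$ is conformal with $f(0)=0$, and the sources have known bounded supports. They determined the solution up to a conformal rotation. They conjectured that independence removes the rotation, except for distributions invariant under it. The strongest subsequent result that we know of is due to Buchholz et al. (2022, Theorem 3). It gives uniqueness on compact rectangles for densities bounded above and away from zero, without fixing a point.

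Both arguments compare two solutions through a single conformal bijection between rectangles. This is justified if $f$ is continuous and one-to-one on the *closed* rectangle, since the image of the open rectangle is then the interior of the support of $X$. Recent work on orthogonal Jacobians also assumes an extension to the closed domain (Simon et al., 2026). Conformality, however, is a condition on open sets, and even the Schwarz–Christoffel mappings used by Hyvärinen and Pajunen are singular on the boundary. If two parts of the boundary have the same image, they form a seam of probability zero. Different solutions may have different seams.

This paper determines how much uniqueness survives without a boundary condition. We identify $\mathbb R^2$ with $\mathbb C$ and write $z=x+iy$. *Conformal* means holomorphic and one-to-one. A *solution* for $X$ is a triple $(S,p,f)$ in which

- $S$ is a bounded open rectangle with sides parallel to the axes;
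- $p=p_1(x)p_2(y)$ is a probability density on $S$, bounded above and away from zero;
- $f:S\to\mathbb C$ is conformal and carries $p$ to the law of $X$.

Thus $f^{-1}(X)$ is defined almost surely and has independent components. Two solutions $(S,p,f)$ and $(\tilde S,\tilde p,\tilde f)$ are related by

$$h=\tilde f^{-1}\circ f:U\to\tilde U,\qquad U=f^{-1}(\tilde f(\tilde S)),\quad \tilde U=\tilde f^{-1}(f(S)). \tag{2}$$

The sets $U$ and $\tilde U$ are open and have full measure in $S$ and $\tilde S$. We call their connected components *pieces*. A mapping $z\mapsto cz+d$ is *trivial* if $c\neq0$ is real or imaginary. The two solutions are *piecewise equivalent* if $h$ is trivial on every piece.

There are three results. In Section 2, we construct solutions that satisfy all three assumptions above, with conformality on the open rectangle, and are not piecewise equivalent. In Section 3, we prove that this can happen only for uniform sources. We also prove strict uniqueness for zero-preserving mixtures on a centered square, the setting of the conformal simulation of Hyvärinen and Pajunen. Section 4 gives an explicit example, and Section 5 discusses the results.

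## 2 Existence of spurious solutions

### 2.1 Construction of a solution

Let $\wp$ be the Weierstrass function of a lattice $\Lambda$. Its poles are the points of $\Lambda$, and $\wp(z)=\wp(z')$ exactly when $z'\in\pm z+\Lambda$ (Ahlfors, 1979). Let $t$ be uniform on $\mathbb C/\Lambda$.

Call an open set *fundamental* if its images under the mappings $z\mapsto\pm z+\lambda$, $\lambda\in\Lambda$, are disjoint and cover almost all of the plane. On such a set $\wp$ is conformal, and it carries the uniform distribution to the law of $\wp(t)$. That law does not depend on the set.

Let $v$ be a primitive vector of $\Lambda$, that is, a member of a basis. Rotate the coordinates so that $v>0$. The lattice then consists of horizontal rows of period $v$, at heights that are the multiples of some $d>0$. Consequently, the following rectangles are fundamental:

$$\text{(I)}\quad (a,a+v)\times\Big(\frac{nd}2,\frac{(n+1)d}2\Big),\quad a\in\mathbb R,\ n\in\mathbb Z;$$

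$$\text{(II)}\quad \Big(0,\frac v2\Big)\times\Big(-\frac d2,\frac d2\Big).$$

Every primitive direction therefore gives solutions for the same mixture.

The geometry here is classical. The law of $\wp(t)$ is the invariant measure of the mappings of Lattès (1918), and the rectangles are unfoldings of an isosceles tetrahedron (Akiyama, 2007). What we need in addition is that different rectangles have the same shape and the same center.

### 2.2 Non-uniqueness of solutions

**Theorem 1** *The following solutions exist, all with uniform sources.*

*(a) On every non-square rectangle centered at $0$, there are two zero-preserving solutions for the same mixture that are not piecewise equivalent.*

*(b) On every square, there are two solutions for the same mixture that are not piecewise equivalent, if preservation of zero is not required.*

*(c) For every $k\ge1$, some rectangle centered at $0$ carries $2^k$ zero-preserving solutions for the same mixture, no two of them piecewise equivalent. The second components recovered by these solutions are pairwise independent.*

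**Proof.** (a) We may take $S=(-L/2,L/2)\times(-H/2,H/2)$ with $H<L$. Put

$$\theta=\arcsin(H/L),\qquad \Lambda=\mathbb ZL+\mathbb Z\,2Le^{i\theta},\qquad \omega=\tfrac12Le^{i\theta}.$$

For $v=L$ we have $d=2H$. Since $\operatorname{Im}\omega=H/2$, the rectangle $\omega+S$ is of type (I). For $v=2Le^{i\theta}$ we have $d=H$, and $\omega+e^{i\theta}S$ is of type (II). Hence

$$f(z)=\wp(\omega+z)-\wp(\omega),\qquad \tilde f(z)=\wp(\omega+e^{i\theta}z)-\wp(\omega)$$

give solutions on $S$ for the same mixture. Near zero, $h(z)=e^{-i\theta}z$, which is not trivial.

(b) After a translation, $S=(0,L)\times(-L/2,L/2)$. Let $\Lambda=2L(\mathbb Z+\mathbb Ze^{i\pi/6})$. Both $S$ and $e^{i\pi/6}S$ are of type (II). For the solutions $\wp(z)$ and $\wp(e^{i\pi/6}z)$, we get $h'=\pm e^{-i\pi/6}$.

(c) Let $\Lambda=\mathbb Z[i]$, and let $N$ be a product of $k$ distinct primes congruent to $1$ modulo $4$. There are $4\cdot2^k$ Gaussian integers $v$ with $|v|^2=N$, all primitive. Keep the $2^k$ of them with $v\equiv1\pmod{2+2i}$, one from each class of associates. Put

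$$S=\Big(-\frac12,\frac12\Big)\times\Big(-\frac1{4N},\frac1{4N}\Big),\qquad \omega=\frac{1+i}4,\qquad f_v(z)=\wp(\omega+vz)-\wp(\omega).$$

Since $\omega(2-2i)=1$, we have

$$\operatorname{Im}\big((\omega+vz)\bar v\big)\equiv\tfrac14+Ny\pmod 1. \tag{3}$$

The rows of $\Lambda$ parallel to $v$ are the lines $\operatorname{Im}(z\bar v)\in\mathbb Z$. Thus $\omega+vS$ is of type (I), and each $f_v$ gives a solution for $X=\wp(t)-\wp(\omega)$. Near zero, two of them are related by multiplication by $v/v'$. This number has modulus one and is not a power of $i$.

By (3), the second component of $f_v^{-1}(X)$ is a function of the distance from $\operatorname{Im}(t\bar v)$ to $\mathbb Z$. For $v\ne v'$, the integer linear forms $\operatorname{Im}(t\bar v)$ and $\operatorname{Im}(t\bar v')$ are linearly independent. They are therefore statistically independent modulo one. $\square$

There is also a simpler indeterminacy. The mapping $z^2$ is conformal on both $(-1,1)\times(0,1)$ and $(0,1)\times(-1,1)$. A density of the form $p_1(|x|)p_2(|y|)$ gives the same mixture from either rectangle, with $h(z)=z\operatorname{sign}x$. This is why the next theorem is stated in terms of piecewise equivalence.

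## 3 Uniqueness

### 3.1 Assumptions

Throughout this section, $(S,p,f)$ and $(\tilde S,\tilde p,\tilde f)$ are solutions for the same $X$. In particular, the densities are bounded above and away from zero. They need not be continuous.

**Theorem 2** *Suppose that the two solutions are not piecewise equivalent. Then $p$ and $\tilde p$ are uniform, there are finitely many pieces, and $(h')^4$ is constant. Moreover, $X$ has density $|R|^{1/2}$ on the whole plane, where $R$ is a rational function.*

**Theorem 3** *If $S=\tilde S$ is a square centered at $0$ and $f(0)=\tilde f(0)$, then $\tilde f(z)=f(i^kz)$ for some integer $k$.*

The starting point is the change of variables formula

$$p=(\tilde p\circ h)\,|h'|^2\quad\text{almost everywhere on }U. \tag{4}$$

It implies that $M^{-1}\le|h'|\le M$ on $U$ for some constant $M$. We first study (4) locally, and then follow its solutions across the seams.

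### 3.2 Using independence

Let $g=u+iv$ be a nontrivial conformal mapping of a disk. Define

$$P=\frac1{g'^2},\qquad Q=\frac{P''}2-\frac{P'^2}{4P},\qquad \psi=\operatorname{Im}P,\qquad\chi=\operatorname{Im}Q.$$

Call a point *oblique* if $\psi\ne0$ there. Equivalently, none of $u_x,u_y,v_x,v_y$ vanishes. Oblique points are dense, since $g$ is nontrivial. Assume that, almost everywhere near some oblique point,

$$A(x)+B(y)=C(u)+D(v)+\log|g'|^2 \tag{5}$$

with bounded measurable real functions $A,B,C,D$.

Gyotoku (2026) studies such equations for a given mapping by means of web geometry. Here the mapping is unknown as well. The regularity argument below is of a standard kind; compare Pirio (2006). The idea of meromorphic continuation goes back to the work of Koenigs (1896) on Liouville metrics.

**Lemma 1** *Near the oblique point, $A,B,C,D$ agree almost everywhere with analytic functions, and $\alpha=A'$, $\beta=B'$ satisfy*

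$$(\psi\alpha)_x-(\psi\beta)_y+4\chi=0. \tag{6}$$

**Proof.** Integrate (5) against a smooth test function of $y$ with integral one. In the terms containing $C$ and $D$, take $u$ and $v$ as the variables of integration. The resulting expression for $A(x)$ is smooth. By symmetry, all four functions are smooth.

Put $\varphi=A+B$, $a=1/g'$ and $w=g(z)$. Since $(C+D)_{uv}=0$, the function

$$\partial_w^2(C+D)=a\,\partial_z(a\varphi_z+a')=P\varphi_{zz}+\tfrac12P'\varphi_z+Q$$

is real. This is (6). For fixed $y$, it is a nonsingular linear differential equation for $\alpha$ with analytic coefficients. Hence $A$ is analytic, and likewise the other functions. $\square$

**Lemma 2** *Under the same assumptions:*

*(a) The functions $\alpha$ and $\beta$ extend meromorphically to $\mathbb C$.*

*(b) One of two alternatives holds. Either $A,B$ are polynomials of degree at most two and $g'=\exp(F(z)-G(g))$ for some polynomials $F,G$. Or $P,Q$ are entire, and $P$ is a polynomial in $z$ or a Laurent polynomial in some $e^{\kappa z}$.*

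*(c) If $\alpha$ has a nonzero real period and no real pole, it is constant.*

*(d) If $\psi$ vanishes on a vertical segment with abscissa $\xi$, then $\alpha$ is odd about $\xi$.*

**Proof.** Put $\lambda=(A''+B'')/4$. If $\lambda\equiv0$, then $A+B$ is a harmonic polynomial of degree at most two. By (5), so is $C+D$ as a function of $w$. Writing these as $2\operatorname{Re}F$ and $2\operatorname{Re}G$, and adjusting an imaginary constant, gives (a) and the first alternative of (b). For the rest of the proof of (a) and (b), assume $\lambda\not\equiv0$.

*Continuation.* Place the oblique point at zero. Treat $z=x+iy$ and $\zeta=x-iy$ as independent complex variables, and write $\bar P(\zeta)=\overline{P(\bar\zeta)}$. Then $\lambda=\varphi_{z\zeta}$, and (6) becomes

$$P\varphi_{zz}+\tfrac12P'\varphi_z+Q=\Phi,\qquad \Phi:=\bar P\varphi_{\zeta\zeta}+\tfrac12\bar P'\varphi_\zeta+\bar Q. \tag{7}$$

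Suppose that $P,Q$ are holomorphic for $|z|<r$. Integrating (6) along $y=0$ and along $x=0$ shows that $\alpha,\beta$ are meromorphic in the disk of radius $r$. Hence $\Phi$ and $\lambda$ are meromorphic for $|\zeta|<\varepsilon$, $|z|<2r-\varepsilon$, whenever $0<\varepsilon<r$. Differentiation of (7) gives

$$P\lambda_z+\tfrac12P'\lambda=\Phi_\zeta,\qquad P\lambda_{z\zeta}+\tfrac12P'\lambda_\zeta=\Phi_{\zeta\zeta}.$$

If $\lambda_z\lambda_\zeta-\lambda\lambda_{z\zeta}\not\equiv0$, solve these equations at a generic $\zeta$. This extends $P$ meromorphically to $|z|<2r-\varepsilon$.

Otherwise $\lambda=l_1(z)l_2(\zeta)$ locally. Since $\lambda_{zz}=\lambda_{\zeta\zeta}$, both factors solve $l''=cl$ for a constant $c$. Then $\lambda,\alpha,\beta$ are entire, and the identity $(P\lambda^2)_z=2\lambda\Phi_\zeta$ gives the same extension.

At a pole of $P$ of order $m$, the function $Q$ would have a pole of order exactly $m+2$. For generic $\zeta$, the other terms of (7) have poles of order at most $m+1$ there. Thus $P$ has no pole, and by (7) neither has $Q$. We have doubled the radius. Repeating the argument shows that $P,Q$ are entire and proves (a).

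*The form of $P$.* We may assume that $P$ is nonconstant. Since $C+D$ is not harmonic, the preceding argument applies to $g^{-1}$. It gives an entire function $P_*$ with

$$P(z)P_*(g(z))=1. \tag{8}$$

The function $g=\int P^{-1/2}dz$ continues along all paths in $\Omega=\{P\ne0\}$. By (8), its values stay in $\Omega_*=\{P_*\ne0\}$. Its determinations at a point form an orbit of a group $\Gamma_*$ of mappings $w\mapsto\pm w+c$. Similarly, $g^{-1}$ continues in $\Omega_*$, with a group $\Gamma$ of mappings $z\mapsto\pm z+c$.

By (8), $\Gamma$ preserves $P$. A nonconstant entire function has a trivial or cyclic group of periods. Hence, after a complex affine change of variable, the quotient mapping $\pi$ of $\Gamma$ is one of $z$, $z^2$, $e^z$, $\cosh z$. The same holds for the quotient mapping $\pi_*$ of $\Gamma_*$.

The determinations of $g$ are exactly the inverses of those of $g^{-1}$. They therefore induce a conformal bijection $\mu:\pi(\Omega)\to\pi_*(\Omega_*)$ with $\pi_*\circ g=\mu\circ\pi$. The domain of $\mu$ is the complement of a closed discrete subset of $\mathbb C$ or of $\mathbb C\setminus\{0\}$. A one-to-one function has no isolated essential singularity, so $\mu$ extends to a Möbius transformation.

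Now $\pi'^2$ is a polynomial in $\pi$, and likewise for $\pi_*$. Differentiating $\pi_*\circ g=\mu\circ\pi$ shows that $P$ is a rational function of $\pi$. Since $P$ is entire, (b) follows.

*Proof of (c).* In the first alternative of (b), $\alpha$ is affine. If $P$ is a polynomial, so is $Q$, and (6) shows that $\alpha$ is rational. In either case periodicity makes it constant.

It remains to consider $P=\sum_{|n|\le d}c_ne^{n\kappa z}$ with $d\ge1$. Changing the sign of $\kappa$ if necessary, assume $c_d\neq0$. The ratio $Q/P$ stays bounded as $e^{\kappa z}\to0$ or $\infty$, so $Q$ is a Laurent polynomial with exponents in the same range. Let $E$ be the complex span of

$$x,\qquad e^{n\kappa x},\qquad e^{n\bar\kappa x}\qquad(|n|\le d).$$

Integration of (6) gives $\eta\alpha\in E$ for every $\eta$ in the complex span of the functions $\psi(\cdot,y)$. There are three cases.

- If $\kappa$ is real, then $\alpha$ has a finite or infinite limit as $x\to+\infty$. Being periodic, it is constant.
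- If $\kappa$ is imaginary, separation of the exponentials in $y$ allows the choice $\eta=\operatorname{Im}(c_de^{d\kappa x})$. This sine function has only real zeros, so $\alpha$ is entire. The relation $\eta\alpha\in E$ makes it bounded in a vertical period strip. It is constant by Liouville's theorem.
- Otherwise, both $\eta=e^{d\kappa x}$ and $\eta=e^{d\bar\kappa x}$ are allowed. Then $\alpha$ is an exponential polynomial, and periodicity makes its exponents $\nu$ imaginary. Comparison of real parts puts both $\nu+d\kappa$ and $\nu+d\bar\kappa$ in $\{d\kappa,d\bar\kappa\}$. Thus $\nu=0$, and $\alpha$ is constant.

*Proof of (d).* By (a), equation (6) persists throughout the disk, away from poles. Both $P$ and $Q$ are real on the segment, so $\psi$ and $\chi$ are odd about it by reflection. Hence $(\psi\alpha)_x$ is odd, $\psi\alpha$ is even, and $\alpha$ is odd. $\square$

Call a real number $\xi$ a *barrier* of $\alpha$ if the situation in (d) occurs for *some* nontrivial $g$ satisfying (5) with this $\alpha$. Two barriers in a pole-free interval would make $\alpha$ periodic and free of real poles. It would then be constant and odd. We conclude:

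> If $\alpha\not\equiv0$, a real interval without poles of $\alpha$ contains at most one barrier, and $\alpha$ vanishes at that barrier.

### 3.3 Using properties of conformal mappings

We return to the mapping $h$ in (2). No regularity of the seams has been assumed, so we first establish some.

**Lemma 3** *(a) Almost every horizontal or vertical line meets $S\setminus U$ in a finite set.*

*(b) There is a countable family of conformal mappings of disks, called branches, with the following property. If an open segment in $U$ has an endpoint $c$, then $h$ agrees, around a final part of the segment, with a branch whose disk contains $c$.*

*The same statements hold for $h^{-1}$.*

**Proof.** (a) Let $z\in U$ be within distance $\varepsilon$ of $S\setminus U$. Move from $z$ in a straight line towards that set, until the first point $c\notin U$. Since $|h'|\le M$, the mapping $h$ has a limit $w$ along this path. If $w$ were in $\tilde S$, then $f(c)=\tilde f(w)$ would give $c\in U$. Thus $h(z)$ is within $M\varepsilon$ of $\partial\tilde S$.

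As $h$ is one-to-one and $|h'|\ge M^{-1}$, the set of such $z$ has area $O(\varepsilon)$. It follows that $S\setminus U$ can be covered by $O(1/\varepsilon)$ disks of radius $2\varepsilon$, so it has finite one-dimensional Hausdorff measure. A set of finite length meets almost every line in a given direction in finitely many points (Mattila, 1995, Theorem 7.7).

(b) For each piece, there is a radius $\rho>0$ such that every germ of $h$ in the piece extends conformally to a disk of radius $\rho$. This is clear for a trivial piece. For a nontrivial piece, use Lemma 2(b). In the first alternative, apply the local existence theorem for the differential equation, noting that $(z,h(z))$ is bounded. In the second, $P$ is entire and $|P|\ge M^{-2}$ on the closure of the piece. Take these extensions at all points of $U$ with rational coordinates. $\square$

We shall use the identity theorem in the following form. If a branch $g$ agrees with $h$ near a point, then $f=\tilde f\circ g$ on the component of $S\cap g^{-1}(\tilde S)$ containing that point. This component lies in $U$, and $h=g$ on it. In particular, if $h$ equals an affine mapping $g$ on a piece, that piece is exactly the convex set $S\cap g^{-1}(\tilde S)$.

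Now let $\{x_0\}\times J$ be a short vertical segment of oblique points of $h$. By (4) and Section 3.2, $A=\log p_1$ and $B=\log p_2$ are analytic there, and $\alpha=A'$ extends meromorphically. Let $m\le\infty$ be its first real pole to the right of $x_0$, and continue $A$ analytically up to $m$. Let $x_1$ be the abscissa of the right side of $S$.

**Lemma 4** *Suppose that $\alpha$ has no barrier in $[x_0,m)$. Then $x_1<m$, and $\log p_1=A$ almost everywhere on $(x_0,x_1)$. For almost every $y\in J$, there is a trivial mapping $r$, from a countable family, with the following properties near $c=x_1+iy$:*

1. *It maps the vertical through $c$ into a side of $S$, and the right half-disk at $c$ into the oblique points of $U$.*
2. *On that half-disk, $f\circ r$ is the analytic continuation of $f$ across the side.*
3. *Almost everywhere on that half-disk, $e^{A+B}=(p\circ r)|r'|^2$.*

**Proof.** *Choice of the line.* Choose $y$ so that Lemma 3(a) applies. For a nontrivial branch $g$, the set $g^{-1}(\partial\tilde S)$ consists of countably many analytic arcs and points. After discarding countably many further values of $y$, we have the following for all such $g$. If a point $c$ of our line satisfies $c\in\partial S$ or $g(c)\in\partial\tilde S$, then either

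- $\psi$ vanishes along the vertical through $c$; or
- $c$ is oblique for $g$, only one of the two incidences holds, and $g(c)$ is not a corner.

*Crossing the rectangle.* Let $\xi\le\min(x_1,m)$ be maximal such that, on $(x_0,\xi)$, we have $\log p_1=A$ almost everywhere and the line meets no trivial piece. Since $\log p_1$ is bounded, $\xi<m$. Just to the left of $c=\xi+iy$, the line lies in one nontrivial piece $W$. Let $g$ be the corresponding branch at $c$. As $\xi$ is not a barrier, $\psi$ does not vanish along the vertical through $c$.

If $c\in U$, then $W$ contains an oblique point of abscissa $\xi$. By Lemma 1, $\log p_1$ is analytic near $\xi$, contrary to maximality.

If $c\in S\setminus U$, then $g(c)\in\partial\tilde S$. Near $c$, the piece $W$ contains one side of an arc whose tangent is neither horizontal nor vertical. Again it contains an oblique point of abscissa $\xi$. It also meets every right half-disk at $c$. The next piece along the line cannot be trivial, since it would be a rectangle containing such a half-disk. This too contradicts maximality.

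Therefore $\xi=x_1$, the point $c$ is oblique for $g$, and $w=g(c)$ lies in $\tilde S$.

*Crossing the seam.* Near $w$, the image under $g$ of the side of $S$ is an arc $\gamma\subset\tilde S\setminus\tilde U$, nowhere horizontal or vertical. Apply Lemma 3 to $h^{-1}$. For almost every $y$, we obtain a branch $\tilde g$ at $w$ that agrees with $h^{-1}$ along a horizontal segment on the far side of $\gamma$. Necessarily $\tilde g(w)\in\partial S$.

There are countably many pairs $(g,\tilde g)$, and an analytic arc either lies in a given line or meets it discretely. Discarding countably many $y$, we may therefore assume that $r=\tilde g\circ g$ maps a vertical segment around $c$ into one side of $S$. It then maps the right half-disk into $S$.

By the identity theorem, $\tilde f\circ g$ equals $f$ on the left half-disk and $f\circ r$ on the right one. This proves property 2. On the image of the right half-disk, $h=g\circ r^{-1}$. As $r'(c)$ is real or imaginary, property 1 follows.

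The image under $g$ of the left half-disk contains points with the abscissa of $w$, and points with its ordinate. By Lemma 1, $\tilde p$ is analytic near $w$. Thus $e^{A+B}=(\tilde p\circ g)|g'|^2$ holds on a whole disk around $c$, and (4) gives property 3.

Finally, if $r$ were nontrivial, properties 1 and 3 would make $x_1$ a barrier of $\alpha$. $\square$

The lemma says that a line leaving $S$ at $c$ re-enters it at $r(c)$, perpendicular to a side. This step is reversible. Just outside $S$ at $r(c)$, the continuation of $f$ is $f\circ r^{-1}$. Since $f$ is one-to-one, the entry point $r(c)$ determines $r$ and $c$.

### 3.4 Using boundedness

**Proof of Theorem 2.** *Step 1: the densities are constant near oblique points.* Suppose that $\alpha\not\equiv0$ near an oblique point with abscissa $x_0$. Let $I$ be the maximal pole-free interval containing $x_0$. It contains at most one barrier. Moving $x_0$ slightly and rotating by $\pi$ if necessary, we can apply Lemma 4.

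The triple $(r^{-1}S,(p\circ r)|r'|^2,f\circ r)$ is again a solution. Its rectangle adjoins $S$ on the right, and its density continues $e^{A+B}$. Lemma 4 therefore applies again with the same $\alpha$.

Only countably many mappings arise in this iteration. For almost every $y\in J$, we obtain trivial mappings $r_n$ and points $x_1<x_2<\cdots$ in $I$, both depending on $y$. The rectangle $r_n^{-1}S$ has horizontal extent $(x_n,x_{n+1})$, and near the segment of height $y$ across it,

$$e^{A+B}=(p\circ r_n)|r_n'|^2. \tag{9}$$

Fix one such $y$. Two of the derivatives, say $r_n'$ and $r_l'$ with $n<l$, have the same argument. The real part of $r_l^{-1}\circ r_n$ is then an increasing affine mapping $\tau\ne\mathrm{id}$ of the variable $x$. By (9) and analytic continuation, $(\alpha\circ\tau)\tau'=\alpha$. In particular, $\tau(I)=I$.

If $\tau$ is a translation, then $I=\mathbb R$, and $\alpha$ is constant by Lemma 2(c). Otherwise, a Laurent expansion at the fixed point $x_*$ of $\tau$ gives $\alpha=a/(x-x_*)$. In both cases, $\alpha$ has no zero in $I$, and hence no barrier there.

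We may thus restart the construction in the direction in which $A$ increases. By (9), each increment $A(x_{n+1})-A(x_n)$ is the essential oscillation of $\log p_1$ or of $\log p_2$. The increments are positive, so they are bounded below independently of $n$ and $y$. Since $p$ and $B$ are bounded, (9) gives $|r_n'|\ge M_n$, where $M_n\to\infty$ does not depend on $y$.

Consider the $n$th entry point $r_n(x_n+iy)\in\partial S$ as a function of $y$. It is defined almost everywhere on $J$, and it is one-to-one by reversibility. On each of countably many measurable parts of its domain, it is a similarity of ratio at least $M_n$. The perimeter of $S$ is therefore at least $M_n|J|$ for every $n$, which is impossible.

Thus $\alpha\equiv0$. By symmetry, all four source densities are constant near every oblique point or its image.

*Step 2: the sources are uniform.* By (4), $h$ is now affine on each nontrivial piece, and such a piece exists by assumption. For these affine mappings, $\psi$ never vanishes. The argument for crossing the rectangle in Lemma 4 therefore works without a hypothesis on barriers, and in all four directions.

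It shows that $p_1$ and $p_2$ are constant. It also shows that almost every horizontal or vertical line through a nontrivial piece meets only nontrivial pieces. Using one horizontal line and then vertical ones, we see that every piece is nontrivial. Likewise, $\tilde p$ is constant.

Each piece has the form $S\cap T$, where the *tile* $T$ is the preimage of $\tilde S$ under a similarity. Consecutive pieces along our lines do not overlap, so their tiles have parallel sides. Since $|h'|$ is constant by (4), the tiles are congruent and $(h')^4$ is constant.

*Step 3: there are finitely many pieces.* Let $\ell$ be the shorter side length of a tile. Only finitely many pieces meet a given compact subset of $S$, because their areas are bounded below.

The sides of the tiles have four directions, one in each open quadrant. Hence there are $\delta<\ell$ and a compact $K\subset S$ such that, from any point of $S$, a segment of length $\delta$ in one of these directions ends in $K$.

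Start such a segment at a generic point of a piece not meeting $K$. It enters a second tile perpendicularly through a side, and stays in that tile since $\delta<\ell$. The second piece thus meets $K$. So every piece not meeting $K$ borders on one of finitely many chords of $S$. The pieces bordering a chord from one side cut out disjoint intervals. Each interval has length at least $\ell$ or reaches an end of the chord, so there are finitely many.

*Step 4: the density of $X$.* The pieces are convex polygons. Apart from its endpoints, each side of a piece either lies in $S$ or has its image in $\tilde S$. After a finite subdivision, all sides are thus glued in pairs, inside $S$ or inside $\tilde S$. The gluings are Euclidean isometries and produce a compact Riemann surface.

Together, $f$ and $\tilde f$ map this surface, minus its vertices, conformally into $\mathbb C$. Being one-to-one, the mapping extends meromorphically over the vertices, and the extension is onto the Riemann sphere. Hence $f(S)\cup\tilde f(\tilde S)$ omits only finitely many points.

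On $f(S)$, the density of $X$ is $|R|^{1/2}$ with

$$R=\big((f^{-1})'\big)^4/\operatorname{area}(S)^2.$$

Since $(h')^4$ is constant, $R$ extends holomorphically to $\tilde f(\tilde S)$. The function $|R|^{1/2}$ is subharmonic and integrable. The mean value inequality bounds it by a multiple of $|z-z_*|^{-2}$ near an omitted point $z_*$, and by a multiple of $|z|^{-2}$ at infinity. Therefore $R$ is rational. $\square$

### 3.5 The centered square

**Proof of Theorem 3.** We have $0\in U$ and $h(0)=0$. Suppose first that $h(z)=cz$ is trivial on the central piece. If $|c|<1$, that piece is all of $S$, while its image does not have full measure. This is impossible, and so by symmetry is $|c|>1$. Thus $c$ is a power of $i$, as required.

Otherwise Theorem 2 applies. The tiles are squares congruent to $S$, and the central tile is an oblique rotation of $S$ about zero. It leaves uncovered four right triangles at the corners of $S$. The same happens in $\tilde S$, and all eight triangles are congruent. Their hypotenuse is shorter than a side of the square.

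A tile bordering a hypotenuse from within the triangle covers everything in the triangle above its part of the hypotenuse. Hence each triangle is either one piece, or is cut into two pieces by a perpendicular to the hypotenuse.

Call a side of a piece *outer* if it lies on the boundary of its square, and *inner* otherwise. Because the tiles are oblique, $h$ exchanges inner and outer sides. An uncut triangle has its hypotenuse as an inner side. But the outer sides of noncentral pieces lie in the legs of the triangles, and are shorter. So every triangle is cut, in both squares.

Every noncentral piece now has two inner sides. Since its image also has two, the piece has two outer sides as well. But at least one part of a cut triangle has only three sides. This contradiction proves the theorem. $\square$

## 4 An explicit example

Take $N=5$ in Theorem 1(c). The sources are uniform on $(-\frac12,\frac12)$ and $(-\frac1{20},\frac1{20})$, and the two mixing functions are

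$$f_\pm(z)=\wp\Big(\frac{1+i}4+(-1\pm2i)z\Big)-\wp\Big(\frac{1+i}4\Big).$$

For the lattice $\mathbb Z[i]$, we have $\wp'^2=4\wp^3-g_2\wp$. Up to a common translation, both mixtures therefore have the density

$$\frac{2}{|4z^3-g_2z|},$$

in agreement with Theorem 2. On each piece, the two sets of sources differ by a shift and a multiplication by $\pm(3+4i)/5$.

Both solutions have the correct support, the correct source distribution and the correct value at zero. Yet the second source recovered by one is statistically independent of the second source recovered by the other.

## 5 Discussion

We have examined how far the uniqueness theory of conformal ICA extends when nothing is assumed at the boundary of the source rectangle.

First, the theorems of Hyvärinen and Pajunen (1999) and Buchholz et al. (2022) do not extend to this setting, and neither does the former's conjecture. Knowledge of the whole source distribution does not help. For centered rectangles and zero-preserving mixtures, Theorems 1 and 3 show that the square is exactly the shape for which uniqueness always holds in our class of densities. The counterexamples do not affect mixing functions that are continuous and one-to-one on the closed rectangle.

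Second, within this class, uniform sources play the role that Gaussian sources play in linear ICA. One non-uniform source suffices for uniqueness up to piecewise equivalence. By Theorem 2, it also suffices that the support of the mixture is not the whole plane, a condition on the observed distribution alone.

The bounds on the densities were used to control the seams and the growth in (9). We have not treated densities that tend to zero or to infinity, nor determined exactly which rational functions occur in Theorem 2.
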